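# Theory of Line Spectra in Anti-Hebbian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anti-Hebbian synapses oppose whatever activity a network has recently produced. We ask which frequencies survive this opposition in the plastic random network of Clark and Abbott, which has gain $g$, plasticity strength $k<0$, and synaptic timescale $p$. We prove that strong plasticity collapses the mean-field power spectrum onto finitely many lines. Exponentially weak noise selects a unique set of lines. Their number is exactly $\lceil p^2(g^2-1+2m)\rceil$, where $m$ is the limit of $|k|/p$ times the variance of the activity. Raising the gain thus produces an infinite cascade of transitions, each adding one line at zero frequency. For slow synapses, the number of lines grows as $p^2$, and the lines fill out a closed-form profile whose edge exponent varies continuously with $g$. Finally, we treat slow synapses near unit gain, where strong plasticity is unnecessary. There we prove, for every $k<0$, that the noiseless network evolves from small random activity to a line spectrum with a counting law of the same form.

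## I. Introduction

Plasticity that runs alongside neuronal activity is a feedback whose form is set by the activity itself. Clark and Abbott [1] made this precise for the random network of Sompolinsky, Crisanti, and Sommers [2]. In their dynamical mean-field theory (DMFT), each neuron receives its own past output through a kernel proportional to the network's autocovariance. For anti-Hebbian plasticity, their numerical solutions show fast, oscillatory activity. The spectrum is broad at large gain and peaked away from zero at smaller gain. Their analytical solution covers $g\to1$ at fixed $p$, where the oscillations are absent.

Which frequencies does such a network choose? For a fixed feedback kernel, such as adaptation, the answer follows from the single-neuron resonance [3]. Here the kernel is built from the spectrum, so power at one frequency damps nearby frequencies. We show that this competition leaves finitely many spectral lines, and we count them exactly.

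The closest earlier idea is due to Magnasco, Piro, and Cecchi [4], who found that linear anti-Hebbian networks tune themselves to marginal stability. Their synapses do not decay toward quenched values, and their modes wax and wane indefinitely. Among extensions of [1], Du and Huang [5] found that $k<0$ changes neither the location nor the order of the transition at $g=1$. Fournier and Urbani [6] studied freezable chaos in a solvable variant. Hebbian plasticity can also retain a rhythm imposed by periodic input [7,8]. To our knowledge, spontaneous line spectra and transitions between them have not been described in this model.

We borrow several tools. That analyticity forces discrete support is familiar from channel capacity [9] and species competition [10], and counting polynomial zeros has given upper bounds on the number of atoms [11]. We also use the relative-entropy method for Lotka–Volterra equations [12], a Lur'e–Popov energy function [13], and the splitting of activity into a linear response and a residual (see, e.g., [14]).

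## II. Model

The network of [1] is

$$(1+\partial_t)x_i=\sum_{j=1}^N(J_{ij}+A_{ij})\phi_j,\qquad (1+p\partial_t)A_{ij}=\frac kN\phi_i\phi_j, \tag{1}$$

with $\phi_i=\tanh x_i$ and independent $J_{ij}\sim\mathcal N(0,g^2/N)$. We assume $k<0$, $g>1$, and $p>1/2$, which includes the range $p>1$ favored in [1]. We write $\epsilon=1/p$ and $\kappa=|k|/p$.

The stationary DMFT is

$$(1+\partial_t)x=\eta-K*\phi,\qquad K(\tau)=\kappa e^{-\epsilon\tau}C(\tau), \tag{2}$$

where $*$ is causal convolution, $C(\tau)=\langle\phi(t)\phi(t+\tau)\rangle$, and $\eta$ is a centered Gaussian field with

$$\langle\eta(t)\eta(t+\tau)\rangle=g^2C(\tau)+\sigma^2e^{-|\tau|}. \tag{3}$$

The last term represents independent input noise at each neuron, and $\sigma=0$ gives the equations of [1]. A *stationary solution* is any jointly stationary pair $(x,\eta)$ with continuous paths that satisfies these equations. Solutions exist for all $k$ and $\sigma$ (Appendix B).

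Our order parameter is the scaled power spectrum $\mu$, defined by

$$c(\tau)=\kappa C(\tau)=\int e^{i\omega\tau}\mu(d\omega),\qquad m=\mu(\mathbb R).$$

To any finite positive measure $\mu$ we associate

$$F_\mu(z)=1+z+\int\frac{\mu(d\omega)}{z+\epsilon-i\omega}. \tag{4}$$

This is the reciprocal of the transfer function of Eq. (2), linearized at $x=0$. Convergence of measures is always weak convergence. The letter $L$ denotes a constant that may change between occurrences.

## III. Phase diagram

For linear neurons without noise, Eqs. (2) and (3) reduce to $\mu=g^2|F_\mu(i\omega)|^{-2}\mu$. Power can then reside only where the loop gain $g/|F_\mu|$ equals one. Where the loop gain exceeds one, noise would be amplified without bound. We therefore call $\mu$ *marginal* if

$$|F_\mu(i\omega)|\ge g\ \text{ for all real }\omega,\ \text{ with equality on the support of }\mu. \tag{5}$$

We call the atoms of a spectrum *lines*, and count $\omega$ and $-\omega$ separately.

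**Result 1 (counting law).** *There is exactly one marginal measure $\mu_*$. It is even and consists of*

$$n=\big\lceil p^2(g^2-1+2m)\big\rceil \tag{6}$$

*lines, where $m$ is its mass. For each $p$ there are thresholds $1=g_0<g_1<g_2<\cdots\to\infty$ such that there are $n$ lines exactly when $g_{n-1}<g\le g_n$. The first is*

$$g_1=\frac{\sqrt{(p+1)^2+1}-1}{p}.$$

*As $g$ passes $g_n$, the line at zero splits in two if $n$ is odd, and a new line appears at zero if $n$ is even.*

The marginal measure describes the tanh network under strong plasticity. To quantify the sharpness of the lines, we use the dynamic timescale of [1], $\tau^*=\int_0^\infty[C(\tau)/C(0)]^2d\tau$.

**Result 2 (strong plasticity).** *Fix $g$ and $p$. There is $a>0$ such that the following holds along any sequence of stationary solutions with $\kappa\to\infty$ and $\kappa\sigma^2\to0$.*

1. *The spectra $\mu$ are precompact, and every limit has finite support. This includes the case $\sigma=0$.*
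2. *If $\sigma^2\ge e^{-a\kappa}$, then $\mu\to\mu_*$.*
3. *If $e^{-a\kappa}\le\sigma^2\le\kappa^{-3}$ and $g\ne g_1$, then $\liminf\tau^*/|k|>0$.*

Some selection is necessary in part 2, since even $C=0$ solves the noiseless DMFT. Part 3 shows that the decrease of $\tau^*$ under moderate anti-Hebbian plasticity [1] eventually reverses.

**Result 3 (slow synapses).** *Let*

$$\alpha=1-\frac{\arccos(1/g)}\pi,\qquad \Omega=\frac{\sqrt{g^2-1}}\alpha,\qquad \rho(\omega)=\Big(\frac{\Omega-\omega}{\Omega+\omega}\Big)^\alpha.$$

*As $p\to\infty$ at fixed $g$,*

$$\mu_*\to\frac{2(g^2-1)\,\mathbf 1_{|\omega|<\Omega}\,d\omega}{\pi\,[\,2+g(\rho+1/\rho)\,]},\qquad \frac n{p^2}\to\frac{g^2-1}3\Big(1+\frac2{\alpha^2}\Big). \tag{7}$$

The profile passes from a parabola near $g=1$ to a semicircle at large $g$, and it vanishes at its edges with exponent $\alpha$. At $g=2$, the exponent is $2/3$ and $n\sim 11p^2/2$.

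The last result concerns Eq. (1) directly. It assumes neither noise, stationarity, nor large $|k|$.

**Result 4 (the cascade near unit gain).** *Fix $k<0$ and $\Gamma>0$, and let $g=1+\Gamma/p^2$. Start from $A=0$ and from $x_i(0)\sim\mathcal N(0,1/p)$, independent of each other and of $J$. Let $C_N(t,t')=N^{-1}\sum_i\phi_i(t)\phi_i(t')$. Then, with the innermost limit in probability,*

$$\lim_{T\to\infty}\lim_{p\to\infty}\lim_{N\to\infty}p^2C_N(p^2T+p\tau,\,p^2T)=\int e^{iu\tau}\nu_*(du), \tag{8}$$

*where $\nu_*$ has mass $M$ and consists of exactly $n=\lceil2(\Gamma-M)\rceil$ lines. The transition from $n$ to $n+1$ lines occurs at*

$$\Gamma_n=\frac n2+\frac{M_n}{|k|},$$

*where the constants $M_n$ do not depend on $k$, and $M_1=1/2$, $M_2=9/8$.*

In the one-line phase, $M=\Gamma/(1+|k|)$. This recovers the variance $C(0)=(g-1)/(1-k)$ found in [1], so that solution lies in the first of infinitely many phases.

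## IV. Marginal spectra

### A. Bounds and existence

For a measure of mass $m>0$, put $W^2=m^{-1}\int\omega^2d\mu$ and

$$E=\int_0^\infty e^{-\epsilon\tau}|c(\tau)|^2d\tau=\int[\operatorname{Re}F_\mu(i\omega)-1]\,d\mu.$$

For $0\le\tau\le1/(W+\epsilon)$ we have $\operatorname{Re}c(\tau)\ge m/2$ and $e^{-\epsilon\tau}\ge1/e$. Hence

$$m^2\le11(W+\epsilon)E. \tag{9}$$

Suppose $|F_\mu|=g$ on the support of $\mu$. Then $E\le(g-1)m$. Symmetrizing the double integral also gives

$$gmW\ge\int\omega\operatorname{Im}F_\mu(i\omega)\,d\mu=mW^2-\frac12\iint\frac{(\omega-\omega')^2\,d\mu\,d\mu}{\epsilon^2+(\omega-\omega')^2}\ge mW^2-\frac{m^2}2.$$

Therefore

$$W\le g+\sqrt m,\qquad m\le11(g-1)(g+\sqrt m+\epsilon). \tag{10}$$

For bounded $g$, both $m$ and $W$ are bounded uniformly in $p$. Moreover, $m\to0$ as $g\to1$.

For existence we use the Fan–Glicksberg theorem [15]. It states that a map from a compact convex subset of a locally convex Hausdorff space to its nonempty convex subsets has a fixed point if its graph is closed. Take the positive measures on $[-\omega_0,\omega_0]$ of mass at most $g(\epsilon^2+4\omega_0^2)/\epsilon$. Map $\mu$ to the set of such measures $\mu'$ that minimize $\int\log(|F_\mu(i\omega)|/g)\,d\mu'$.

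A fixed point cannot have the maximal mass, since then $\operatorname{Re}F_\mu>g$ on the interval and the only minimizer is zero. Minimality therefore gives Eq. (5) on $[-\omega_0,\omega_0]$. By Eq. (10), $m$ is bounded independently of $\omega_0$. Since $|F_\mu(i\omega)|\ge|\omega|-pm$, the fixed point is marginal once $\omega_0$ is large.

### B. Monotonicity and uniqueness

Let $\mu_1,\mu_2$ be finite positive measures, with functions $F_1,F_2$. On the half-plane $\operatorname{Re}z\ge-\epsilon/2$, both functions have real part at least $\delta_0=1-\epsilon/2>0$. The difference $D=F_1-F_2$ belongs to the Hardy space $H^2$ of this half-plane. So does

$$\Lambda=\log F_1-\log F_2=D\int_0^1\frac{dt}{tF_1+(1-t)F_2}.$$

On the boundary $z_u=-\epsilon/2+iu$, we have $i\omega-z_u=\overline{z_u+\epsilon-i\omega}$. Cauchy's formula for $\Lambda(i\omega)$ thus yields

$$\int\Lambda(i\omega)\,d(\mu_1-\mu_2)=\frac1{2\pi}\int\Lambda(z_u)\overline{D(z_u)}\,du.$$

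The integrand on the right satisfies

$$\operatorname{Re}(\Lambda\bar D)\ge\int_0^1\frac{\delta_0|D|^2\,dt}{(t|F_1|+(1-t)|F_2|)^2}=\frac{\delta_0|D|^2}{|F_1F_2|}\ge\delta_0^3\Big|\frac1{F_1}-\frac1{F_2}\Big|^2.$$

We obtain the monotonicity inequality

$$\int\log\Big|\frac{F_1(i\omega)}{F_2(i\omega)}\Big|\,d(\mu_1-\mu_2)\ \ge\ \frac{\delta_0^3}{2\pi}\int\Big|\frac1{F_1(z_u)}-\frac1{F_2(z_u)}\Big|^2du. \tag{11}$$

The right side is positive unless $\mu_1=\mu_2$.

If $\mu_1$ and $\mu_2$ are marginal at gains $g$ and $g'$, with masses $m$ and $m'$, then Eq. (5) bounds the left side by $(m-m')\log(g/g')$. Taking $g=g'$ proves uniqueness, and reflection then shows that $\mu_*$ is even. Taking $g\ne g'$ shows that $m$ increases strictly with $g$. Finally, Eq. (5) is preserved under limits, so Eq. (10) and uniqueness make $\mu_*$ and $m$ continuous in $g$.

### C. Counting the lines

Write $F=F_{\mu_*}$. The function $|F(i\omega)|^2-g^2$ is real analytic and diverges at infinity, so it has finitely many zeros. Thus $\mu_*=\sum_{j=1}^n m_j\delta_{\omega_j}$ with $m_j>0$.

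Multiply $|F(i\omega)|^2-g^2$ by $\prod_j[(\omega-\omega_j)^2+\epsilon^2]$. The product is an even, nonnegative, monic polynomial of degree $2n+2$. Each $\omega_j$ is a zero of multiplicity at least two, which leaves only a quadratic factor. For some $b\ge0$, therefore,

$$|F(i\omega)|^2-g^2=(\omega^2+b^2)\prod_{j=1}^n\frac{(\omega-\omega_j)^2}{(\omega-\omega_j)^2+\epsilon^2}. \tag{12}$$

At large $\omega$, the left side is $\omega^2+1-2m-g^2+o(1)$, and the right side is $\omega^2+b^2-n\epsilon^2+o(1)$. This gives the sum rule

$$n\epsilon^2=g^2-1+2m+b^2. \tag{13}$$

Equation (6) follows if $b<\epsilon$. To prove this, continue Eq. (12) to real $z=i\omega$:

$$F(z)F(-z)-g^2=(b^2-z^2)\prod_j\frac{(z-i\omega_j)^2}{(z-i\omega_j)^2-\epsilon^2}. \tag{14}$$

Let $z\uparrow\epsilon$. Each pair of nonzero lines $\pm\omega_j$ contributes a factor with a finite, positive limit.

If $n$ is odd, there is a line at zero. Then $F(-z)\to+\infty$, while $F(\epsilon)>0$. On the right side of Eq. (14), this line contributes $z^2/(z^2-\epsilon^2)\to-\infty$. The two sides can agree only if $b<\epsilon$.

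If $n$ is even, there is no line at zero, and symmetry gives $F(-\epsilon)=1-\epsilon$. It then suffices to show that $(1-\epsilon)F(\epsilon)<g^2$, which is immediate for $\epsilon\ge1$. For $\epsilon<1$, consider

$$S(\omega)=\operatorname{Re}F(i\omega)-1=\sum_j\frac{\epsilon m_j}{\epsilon^2+(\omega-\omega_j)^2}.$$

At every line, $S\le g-1$. The lines on one side of any $\omega$ contribute no more at $\omega$ than they do at the nearest of those lines. Hence $S\le2(g-1)$ everywhere. Averaging against a Cauchy distribution gives

$$F(\epsilon)-1-\epsilon=\sum_j\frac{2\epsilon m_j}{4\epsilon^2+\omega_j^2}=\int\frac{\epsilon\,S(\omega)\,d\omega}{\pi(\epsilon^2+\omega^2)}\le2(g-1). \tag{15}$$

Thus $(1-\epsilon)F(\epsilon)\le(1-\epsilon)(2g-1+\epsilon)<2g-1<g^2$. This proves Eq. (6).

### D. The cascade

By Secs. IV A and IV B, $p^2(g^2-1+2m)$ increases continuously and strictly from zero to infinity as $g$ increases from one. Define $g_n$ as the gain at which it equals $n$. With one line, $F(0)=g$ gives $m=(g-1)/p$, and the formula for $g_1$ follows.

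Just above $g_n$ there are $n+1$ lines, and continuity places at least one near each old line. If $n$ is even, symmetry puts the extra line at zero. If $n$ is odd, symmetry forbids a line at zero, so the old central line becomes a pair. This completes Result 1.

### E. Slow synapses

Let $h=\sqrt{g^2-1}$, and define $F_\infty$ on $\operatorname{Re}z>0$ by

$$\frac{F_\infty-1-ih}{F_\infty-1+ih}=\Big(\frac{z-i\Omega}{z+i\Omega}\Big)^\alpha.$$

The right side maps onto the sector $-\alpha\pi<\arg<0$. On the imaginary axis, $|\omega|\ge\Omega$ is therefore sent to the vertical rays leaving $1\pm ih$. The segment $|\omega|\le\Omega$ is sent to the circular arc through $1\pm ih$ and $1+h\cot(\alpha\pi/2)=g$. Thus $|F_\infty(i\omega)|\ge g$, with equality on the segment.

The function $F_\infty-1-z$ is continuous up to the axis, and at infinity it equals $(\Omega^2-h^2)/(3z)+O(z^{-3})$. The Poisson formula gives

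$$F_\infty(z)=1+z+\int\frac{\mu_\infty(d\omega)}{z-i\omega},\qquad \mu_\infty(d\omega)=\frac{\operatorname{Re}F_\infty(i\omega)-1}{\pi}\,d\omega.$$

Direct evaluation shows that $\mu_\infty$ is the measure in Eq. (7). Its mass is $(\Omega^2-h^2)/3$.

Apply Eq. (11) to $\mu_*$ and $\mu_\infty$. As $\epsilon\to0$, the function $F_{\mu_\infty}(z)=F_\infty(z+\epsilon)-\epsilon$ tends to $F_\infty$ uniformly on the axis. So $\mu_\infty$ satisfies Eq. (5) up to a uniform error $o(1)$. The masses are bounded, so the left side of Eq. (11) is at most $o(1)$.

The right side is a squared $H^2$ norm, which controls point values. Hence $F_{\mu_*}(z)\to F_\infty(z)$ for $\operatorname{Re}z>0$. Equation (10) gives tightness, so $\mu_*\to\mu_\infty$ and $m\to(\Omega^2-h^2)/3$. Inserting this in Eq. (6) completes Result 3.

## V. Strong plasticity

We now return to tanh neurons. Let $\beta=\min(1,\epsilon)$ and $\lambda(d\omega)=d\omega/[\pi(1+\omega^2)]$. Appendix A proves two facts for every stationary solution with $\kappa$ large and $\kappa\sigma^2\le1$. Their constants depend only on $g$ and $p$.

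First, $m+\int\omega^2d\mu\le L$.

Second, there is a real causal filter whose transfer function $\chi$ is analytic and satisfies $|\chi-1/F_\mu|\le L/\kappa$ on $\operatorname{Re}z>-\beta/4$. There is also a positive measure $\mu^\perp$ of mass at most $L\kappa^{-2}$ such that

$$\mu'=|\chi(i\omega)|^2(g^2\mu+\kappa\sigma^2\lambda)+\mu^\perp\quad\text{obeys}\quad\big|\sqrt{\mu(I)}-\sqrt{\mu'(I)}\big|\le e^{-a\kappa} \tag{16}$$

for every Borel set $I$.

The first fact gives precompactness. Pass to a subsequence with $\mu\to\bar\mu$, so that $\chi\to1/F_{\bar\mu}$ locally uniformly. With $f(\omega)=1-g^2\chi(i\omega)\chi(-i\omega)$, Eq. (16) implies

$$\int|f|\,d\mu\le L(\kappa^{-2}+\kappa\sigma^2). \tag{17}$$

Thus $|F_{\bar\mu}|=g$ on the support of $\bar\mu$. This support is finite by analyticity, which proves part 1 of Result 2.

Suppose next that $|F_{\bar\mu}(i\omega)|<g$ somewhere. Then $g|\chi|\ge1+\theta$ on some fixed interval $I$, for some $\theta>0$ and all large $\kappa$. For $s=\mu(I)+\kappa\sigma^2\lambda(I)/g^2$, Eq. (16) gives

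$$\sqrt s\ge(1+\theta)\sqrt s-e^{-a\kappa}.$$

Hence $s\le\theta^{-2}e^{-2a\kappa}$, which contradicts $\sigma^2\ge e^{-a\kappa}$. Every limit is therefore marginal, and part 2 follows from uniqueness.

Finally, let $g\ne g_1$. Then either there is a nonzero line or $b>0$. By Eq. (12), some line $\omega_j$ is an exactly double zero of $|F|^2-g^2$. The functions $f$ converge with their derivatives, so $f''$ is bounded below by a positive constant on a fixed interval around $\omega_j$.

If $\sigma^2\le\kappa^{-3}$, Eq. (17) and Markov's inequality place mass at least $m_j/2$ in the part of this interval where $|f|\le L\kappa^{-2}$. By uniform convexity, that part consists of at most two intervals of length $O(1/\kappa)$. One of them has mass at least $m_j/4$, so

$$m^2\tau^*\ge\int_0^\infty e^{-\tau/\kappa}c^2\,d\tau=\iint\frac{\kappa\,d\mu\,d\mu}{1+\kappa^2(\omega-\omega')^2}\ge\frac\kappa L.$$

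This proves part 3.

## VI. Competition between frequencies near $g=1$

In the setting of Result 4, define

$$G_\nu(u)=\int\Big[1+\frac{|k|}{1+i(u-u')}\Big]\nu(du'),\qquad U_\nu(u)=u^2-2\Gamma+2\operatorname{Re}G_\nu(u).$$

Appendix C proves that the two inner limits in Eq. (8) equal $\int e^{iu\tau}\nu_T(du)$, where

$$\partial_T\nu_T=-U_{\nu_T}\,\nu_T,\qquad \nu_0=du/2\pi. \tag{18}$$

This is a Lotka–Volterra equation in which frequencies play the role of species. Saturation makes all frequencies compete equally, and plasticity adds competition between neighbors.

The function $U_\nu$ is the first variation of

$$\mathcal L(\nu)=\int(u^2-2\Gamma+\operatorname{Re}G_\nu)\,d\nu.$$

This functional is strictly convex, because the Lorentzian has a positive Fourier transform. It is lower semicontinuous and at least $\int u^2d\nu+M^2-2\Gamma M$, where $M=\nu(\mathbb R)$. It therefore has a unique minimizer $\nu_*$, characterized by $U_{\nu_*}\ge0$ with equality on the support. The minimizer is nonzero and even, and analyticity makes its support finite.

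Convergence follows by the method of [12]. Along Eq. (18), $d\mathcal L/dT=-\int U^2d\nu_T\le0$. Let $\nu'$ have a bounded density of compact support. The relative entropy

$$\mathcal D(T)=\int\log\frac{d\nu'}{d\nu_T}\,d\nu'-\nu'(\mathbb R)+\nu_T(\mathbb R)\ge0$$

obeys $\dot{\mathcal D}=\int U_{\nu_T}\,d(\nu'-\nu_T)\le\mathcal L(\nu')-\mathcal L(\nu_T)$. Hence $\mathcal L(\nu_T)\le\mathcal L(\nu')+\mathcal D(1)/(T-1)$. Taking $\nu'$ to be a smoothing of $\nu_*$ shows that $\mathcal L(\nu_T)\to\min\mathcal L$. Thus $\nu_T\to\nu_*$.

We count the lines $u_j$ as in Sec. IV C. Put $\Gamma'=\Gamma-M$. The degree count and the expansion at infinity give

$$U_{\nu_*}(u)=(u^2+b^2)\prod_{j=1}^n\frac{(u-u_j)^2}{(u-u_j)^2+1},\qquad n=2\Gamma'+b^2.$$

Set $u=iy$ and let $y\uparrow1$. For odd $n$, the left side tends to $+\infty$, which forces $b<1$. For even $n$, note that $|k|\int[1+(u-u')^2]^{-1}\nu_*(du')\le\Gamma'$ on the support. The argument for Eq. (15) then gives

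$$U_{\nu_*}(i)=-1-2\Gamma'+\int\frac{2|k|\,\nu_*(du)}{4+u^2}\le-1,$$

which again forces $b<1$. Thus $n=\lceil2\Gamma'\rceil$.

It remains to locate the transitions. The measure $\tilde\nu=|k|\nu_*$ satisfies

$$u^2-2\Gamma'+2\int\frac{\tilde\nu(du')}{1+(u-u')^2}\ge0,$$

with equality on its support. By strict convexity, $\Gamma'$ alone determines $\tilde\nu$. The map $\Gamma\mapsto\Gamma'$ is therefore injective, and it is continuous by uniqueness of the minimizer. On the support $u^2\le2\Gamma'$, so $0<|k|M\le\Gamma'(1+8\Gamma')$. Hence $\Gamma'$ increases from zero to infinity with $\Gamma$.

The transitions occur at $\Gamma'=n/2$, and $M_n$ is the mass of $\tilde\nu$ there. Substitution verifies that $\tilde\nu=\frac12\delta_0$ at $\Gamma'=1/2$, and that $\tilde\nu=\frac9{16}(\delta_{1/\sqrt8}+\delta_{-1/\sqrt8})$ at $\Gamma'=1$. This completes Result 4.

## VII. Discussion

The anti-Hebbian half of the chaotic phase contains infinitely many regimes, which become sharply distinct when plasticity is strong, or when it is slow and the gain is near one. A rule that only subtracts recent activity thereby generates a definite set of long-lived oscillations without rhythmic input.

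The counting law can also be read in the synapses. Activity composed of $n$ lines spans $n$ dimensions, so in the limiting state $A$ has rank $n$ and trace $-pm$. Equation (6) becomes

$$\operatorname{rank}A=\big\lceil p^2(g^2-1)+2p\,|\operatorname{tr}A|\big\rceil.$$

This rank grows as $p^2$. The participation ratio used in [1] as an approximate rank equals $pm^2/E$, which is $O(p)$ by Eqs. (9) and (10). The lines are thus packed far more tightly than the range $1/p$ over which they compete.

Several questions remain open. Result 2 is not uniform in $p$, and resolving closely packed lines may require very large $|k|$. Away from the regime of Result 4, we assume stationarity, as does [1], and we have not proved that the network reaches a stationary state. We also have not determined the Lyapunov exponents at finite $k$, or the effect of finite $N$ at long times.

## Appendix A: Linear response under strong plasticity

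Assume $\kappa\sigma^2\le1$, and write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The memory term in Eq. (2) is bounded by $|k|$. By stationarity, $x$ is the exponential filter of $\eta-K*\phi$, so $x$ and $\dot x$ have all moments.

**Mass and bandwidth.** Multiply Eq. (2) by $\phi$ and average. Since $\langle\phi\dot x\rangle=0$ and $x\phi\ge0$,

$$E\le\sqrt{m(g^2m+1)}.$$

Also, $\|\dot\phi\|_2\le\|\dot x\|_2\le\|x+\dot x\|_2$, and Cauchy–Schwarz gives $\int|K|\le\sqrt{pE}$. Therefore

$$\sqrt m\,W\le\sqrt{g^2m+1}+\sqrt{pEm}.$$

For $m\ge1$, these give $E\le Lm$ and $W\le L\sqrt m$, so Eq. (9) bounds $m$. The last display then bounds $mW^2$. This proves the first fact in Sec. V.

**Higher moments.** Let $w_\omega=e^{-(\epsilon-i\omega)\tau}*\phi$, so that $K*\phi=\int w_\omega\,d\mu$. The energy $\Psi=\log\cosh x+\frac12\int|w_\omega|^2d\mu$ satisfies

$$\dot\Psi=-x\phi+\eta\phi-\epsilon\int|w_\omega|^2d\mu\le-\frac\beta2\Psi+\frac{\eta^2}2.$$

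Here we used $x\phi\ge\phi^2$ and $x\phi\ge\log\cosh x$. It follows that $\phi^2\le2\Psi\le e^{-\beta\tau/2}*\eta^2$. Minkowski's inequality and Eq. (2) now give

$$\|x\|_q\le L\|\eta\|_q\le L\sqrt{q/\kappa}\qquad(q\ge2). \tag{A1}$$

**The linear filter.** Let $\dot R=-R-K*R$ with $R(0)=1$, so that $R$ has Laplace transform $1/F_\mu$. Put $H=K*R$. Apply the same energy calculation to $R$, with $R^2/2$ replacing $\log\cosh x$. It gives $\dot\Psi\le-2\beta\Psi$ and $\Psi(0)=1/2$, so

$$|R(\tau)|\le e^{-\beta\tau},\qquad |H(\tau)|\le\sqrt m\,e^{-\beta\tau}.$$

With $r(x)=x-\tanh x$, convolving Eq. (2) with $R$ gives $x=R*\eta+H*r(x)$.

**Removing rare excursions.** Fix $\delta>0$, independent of $\kappa$, with $\delta^2\int e^{\beta\tau/2}|H|\,d\tau\le1/2$. Define

$$\tilde r(x)=\int_0^x\min(\tanh^2y,\tanh^2\delta)\,dy.$$

Then $0\le\tilde r'(x)\le\min(x^2,\delta^2)$ and $|r-\tilde r|\le|x|\mathbf 1_{|x|>\delta}$. Iterate $y_{\ell+1}=R*\eta+H*\tilde r(y_\ell)$ from $y_0=0$. The iteration contracts by a factor $1/2$, so

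$$\|y_\ell\|_q\le L\|\eta\|_q,\qquad \|x-y_\ell\|_2\le2^{-\ell}\|x\|_2+L\|x\mathbf 1_{|x|>\delta}\|_2.$$

The last term is exponentially small in $\kappa$, by Eq. (A1) with $q$ a small multiple of $\kappa$. Set $\psi=\tilde r(y_\ell)$ with $\ell=\lceil\kappa\rceil$. For some $a>0$,

$$\|r(x)-\psi\|_2\le Le^{-2a\kappa},\qquad\|\psi\|_2\le L\kappa^{-3/2}. \tag{A2}$$

**Projection onto the field.** The derivative $D_\ell(t,s)=\delta y_\ell(t)/\delta\eta(s)$ obeys

$$D_{\ell+1}(t,s)=R(t-s)+\int_s^tH(t-u)\,\tilde r'(y_\ell(u))\,D_\ell(u,s)\,du.$$

By induction, $|D_\ell(t,s)|\le2e^{-\beta(t-s)/2}$. Gaussian integration by parts gives $\psi=B*\eta+\psi^\perp$, where $\psi^\perp$ is uncorrelated with $\eta$ at all times and

$$B(\tau)=\langle\tilde r'(y_\ell(t))D_\ell(t,t-\tau)\rangle,\qquad|B(\tau)|\le L\kappa^{-1}e^{-\beta\tau/2}.$$

Writing $\mathcal Hf=H*f-f$, we have

$$\phi=(R+\mathcal HB)*\eta+\mathcal H\psi^\perp+\mathcal H[r(x)-\psi].$$

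Let $\chi$ be the Laplace transform of $R+\mathcal HB$, and let $\mu^\perp$ be $\kappa$ times the spectrum of $\mathcal H\psi^\perp$. They satisfy the bounds stated in Sec. V, since $\|\psi^\perp\|_2\le\|\psi\|_2$.

The first two terms of $\phi$ are uncorrelated, so their sum has scaled spectrum $\mu'$. Projection onto a set of frequencies is an $L^2$ contraction. The triangle inequality and Eq. (A2) therefore give Eq. (16) for large $\kappa$.

## Appendix B: Existence of stationary solutions

Consider the even spectral measures of $C$ with mass at most one and second moment at most $(g+\sigma+|k|)^2$. They form a compact convex set. Given such a measure, build $K$ and the law of $\eta$ from it. Map it to the set of spectra of $\phi$ under all stationary laws that solve Eq. (2) with these data.

The memory term is bounded by $|k|$, and the increments of $\eta$ are Gaussian with variance at most $L|\tau|$. The path laws are therefore uniformly tight. The integrated form of Eq. (2) passes to limits, so the map has a closed graph.

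Its values are nonempty: solve forward from a zero history, average the law over time shifts, and take a limit. They are convex, because laws can be mixed. They lie in the original set, because $\|\dot\phi\|_2\le\|x+\dot x\|_2\le g+\sigma+|k|$. The Fan–Glicksberg theorem gives a self-consistent solution.

## Appendix C: Derivation of the competition equation

**The limit $N\to\infty$.** Let $\xi_0,\xi_1,\dots$ be independent standard Gaussians. Choose a linear isometry $V$ from their separable $L^2$ space onto the closed linear span of $\xi_1,\xi_2,\dots$. In that $L^2$ space, solve

$$\dot x=-x+gV\phi+A\phi,\qquad p\dot A=-A+k\,\phi\otimes\phi, \tag{C1}$$

with $x(0)=\sqrt\epsilon\,\xi_0$ and $A(0)=0$. Equation (1) has the same form in $\mathbb R^N$ with the averaged inner product, with $J$ replacing $gV$.

In both systems, the Hilbert–Schmidt norm of $A$ stays at most $|k|$. On the event $\|J\|\le3g$, whose probability tends to one, the vector fields are then Lipschitz uniformly in $N$. Euler's method thus approximates both systems uniformly in $N$ on finite time intervals.

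We apply the tensor-program master theorem [16], in the case without matrix transposes. It concerns finite computations that start from i.i.d. Gaussian vectors and use three operations: multiplication by $J$, coordinate averages, and smooth coordinatewise maps with polynomially bounded derivatives, which may depend on earlier averages. It states that all averages converge to those of a scalar model. In that model the products $J\phi$ are jointly Gaussian, with covariance $g^2\langle\phi\phi'\rangle$, and are independent of the initial data.

The variables $gV\phi$ have exactly this law. Applying the theorem to the Euler iterates, and then sending the step size to zero, gives $C_N(t,t')\to\langle\phi(t),\phi(t')\rangle$.

**Rescaling.** Put $X(T)=p\,x(p^2T)$ and $Z(T)=p\,\phi(p^2T)$. We work on a fixed interval $[0,T_0]$, with constants independent of $p$. Equation (C1) becomes

$$\partial_TX=p^2(gV-1)X-gV[p^3r(x)]-\mathcal K[Z], \tag{C2}$$

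where

$$\mathcal K[f](T)=|k|\int_0^{pT}e^{-\tau}\langle f(T),f(T-\epsilon\tau)\rangle f(T-\epsilon\tau)\,d\tau.$$

The propagator $P(T)=e^{Tp^2(gV-1)}$ has norm at most $e^{\Gamma T}$.

We use the weight $w(T)=(T+\epsilon^2)^{-1/4}$, which satisfies $\epsilon^2w^2\le\epsilon$. For $0\le j\le3$ and any rate $\gamma>0$,

$$\int_0^T\gamma e^{-\gamma(T-S)}w(S)^j\,dS\le Lw(T)^j. \tag{C3}$$

To see this, split the integral at $T/2$, and use $\gamma e^{-\gamma T/2}\le1/T$ and $w(S)\le(T/S)^{1/4}w(T)$.

**An approximate solution.** The integral form of Eq. (18) preserves the class of densities at most $e^{(2\Gamma-u^2)T}/2\pi$. These have mass at most $LT^{-1/2}$, which is integrable in $T$. Picard iteration therefore gives a unique solution in this class.

Extend $V$ to a unitary on a larger complex Hilbert space, with inner product linear in its first argument. The vectors $V^\ell\xi_0$, $\ell\in\mathbb Z$, are orthonormal. We may therefore identify $V^\ell X(0)$ with $e^{i\ell\epsilon u}$ in $L^2([-\pi p,\pi p],du/2\pi)$. Define

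$$Y(T,u)=\exp\Big[Tp^2(ge^{i\epsilon u}-1)-\int_0^TG_{\nu_S}(u)\,dS\Big].$$

Since $p^2(g\cos\epsilon u-1)\le\Gamma-2u^2/\pi^2$, we have $\|Y\|\le Lw$. For fixed $T>0$ and real $\tau$, dominated convergence gives

$$|Y(T,u)|^2\frac{du}{2\pi}\to\nu_T,\qquad\|Y(T-\epsilon\tau)-e^{-iu\tau}Y(T)\|\to0. \tag{C4}$$

Let $\mathcal N[f]=\|f\|^2gVf+\mathcal K[f]$. In $\mathcal K[Y]$, the range $\epsilon\tau>T/2$ contributes an exponentially small term, and Eq. (C4) handles the rest. Thus $\|\mathcal N[Y]-G_{\nu_T}Y\|\to0$ for each $T>0$. By Eq. (C3), this norm is at most $LT^{-3/4}$. Hence, uniformly on $[0,T_0]$,

$$Y(T)=P(T)X(0)-\int_0^TP(T-S)\,\mathcal N[Y](S)\,dS+o(1). \tag{C5}$$

**The true solution.** Let $d(T)=\sup_{S\le T}\|X(S)-Y(S)\|$. We show that $X$ also satisfies Eq. (C5) as long as $d\le1$. On this interval, $\|X\|_2\le Lw$.

Write $X=X^G+X^K$, where

$$X^K(T)=-\int_0^Te^{-p^2(T-S)}\mathcal K[Z](S)\,dS.$$

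The part $X^G$ is Gaussian, because it lies in the span of $\xi_0$ and the range of $V$. Let $Q$ be the supremum of $\|X\|_{10}/w$ on the interval. It is finite because $X^K$ is bounded.

Since $|Z|\le|X|$, Eq. (C3) gives $\|X^K\|_{10}\le L\epsilon^2w^3Q\le L\epsilon wQ$. Gaussian moments then give $Q\le L+L\epsilon Q$. So $Q\le L$ for large $p$.

Next, $|r(x)-x^3/3|\le|x|^5$. With errors measured in $L^2$, this yields

$$Z=X+O(\epsilon w),\qquad p^3r(x)=\|X\|_2^2X+\zeta+O(\epsilon w^3),$$

where $\zeta=(X^G)^3/3-\|X^G\|_2^2X^G$ has norm at most $Lw^3$.

Being a third Hermite polynomial of a Gaussian, $\zeta$ is orthogonal to the range of $V$. The vectors $V^\ell\zeta$ are therefore orthogonal, and

$$\|P(T)V\zeta\|^2=\|\zeta\|^2\int_{-\pi}^\pi e^{2Tp^2(g\cos\theta-1)}\frac{d\theta}{2\pi}\le L\epsilon T^{-1/2}\|\zeta\|^2.$$

The contribution of $\zeta$ to the integrated form of Eq. (C2) is thus at most

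$$L\sqrt\epsilon\int_0^T(T-S)^{-1/4}S^{-3/4}dS=O(\sqrt\epsilon).$$

The other errors, including the replacement of $\mathcal K[Z]$ by $\mathcal K[X]$, integrate to $O(\epsilon)$. Hence $X$ satisfies Eq. (C5).

**Comparison.** Equation (C3) gives $\|\mathcal N[X]-\mathcal N[Y]\|\le Lw^2d$. Subtracting the two versions of Eq. (C5),

$$d(T)\le o(1)+L\int_0^TS^{-1/2}d(S)\,dS.$$

By Gronwall's inequality, $d=o(1)$. For large $p$, therefore, $d$ never reaches one, and the estimate holds on all of $[0,T_0]$. Together with Eq. (C4), this gives

$$\langle Z(T+\epsilon\tau),Z(T)\rangle\to\int e^{iu\tau}\nu_T(du),$$

as claimed in Sec. VI.
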